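# Secrecy Capacity of Intersymbol Interference Wiretap Channels with PAM Inputs to Within a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study Gaussian intersymbol interference wiretap channels (ISI-WTCs) with known, time-invariant taps and a finite input alphabet. For $M$-ary pulse amplitude modulation (PAM), we show that the secrecy capacity equals $\min\{C_0,(\log M-C_{\mathrm E})^+\}$ to within $1.07$ bits per real symbol. Here $C_0$ is the secure rate of a flat Gaussian input on the frequencies that favor the legitimate receiver, and $C_{\mathrm E}$ is the Gaussian information rate of the eavesdropper over the whole band. The constant does not depend on the taps, the memory lengths, the noise levels, or $M$. An average-energy constraint is allowed if uniform signaling satisfies it. For integer alphabets that are large relative to an average-energy constraint, we give two water-pouring formulas. The first is accurate to one bit for every channel. The error of the second decays exponentially with the distance from two phase boundaries. For every finite alphabet, we also show that Markov sources without channel prefixing come within half a bit of the secrecy capacity. These additive guarantees are informative for multilevel inputs, but not for binary ones.

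**Index Terms**—Intersymbol interference, wiretap channel, finite alphabet, Markov source, constant gap, noise shaping.

## I. Introduction

### A. Motivation

When a transmitter (Alice) reaches a legitimate receiver (Bob) and an eavesdropper (Eve) through different multipath channels, some frequencies favor Bob and others favor Eve. With Gaussian signaling, Alice pours her energy into the former and leaves the latter empty [3]. Eve's gain on the empty frequencies then plays no role.

A single-carrier transmitter with a finite constellation cannot do this. A finite-valued process of positive entropy rate has energy at almost every frequency. If Eve hears one band well enough, she may recover the symbol sequence, and with it the content of every other band.

Nouri, Asvadi, Chen, and Vontobel [1] showed that a finite-input transmitter can nevertheless profit from the mismatch between the two frequency responses. They derived the secure rate of a Markov source and maximized it locally, using Monte-Carlo estimates on a trellis whose size is exponential in the memory. Two questions remain. How far are these rates from the secrecy capacity? And how much of the Gaussian secure rate survives the restriction to a given constellation? We answer both up to universal constants, the first for every finite alphabet and the second for PAM.

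### B. Background, Related Works, and Contributions

The method of [1] extends the generalized Blahut–Arimoto algorithm [4]. Without an eavesdropper, Markov sources of growing order approach capacity [5]. The follow-up work [2] gives a general characterization of the secrecy capacity of ISI-WTCs and designs codes that approach the numerically computed Markov lower bound. For multi-antenna channels, secure rates with finite alphabets are known to decline at high power [6], [7]. Constant-gap secrecy results exist when the input is not confined to a prescribed constellation [8], [9]. We are not aware of an earlier formula for finite-input ISI-WTCs whose error is bounded independently of the channel.

Several of our tools are established. Bounding a discrete entropy by a mean-square error follows Ozarow and Wyner [10]. Decision-feedback equalization [11] has long supplied lower bounds on the information rates of ISI channels [12]–[14]. We apply it to Eve, for arbitrary code-induced inputs, and obtain a converse. That converse also gives Eve's output to Bob, as is usual for Gaussian wiretap channels [15]. The use of an independently simulated channel output as an auxiliary variable, at a cost of half a bit, appears in distributed decode–forward [16].

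The contributions are as follows.

- For $M$-PAM, with an energy constraint that is absent or admits uniform signaling, we determine the secrecy capacity in closed form to within $1.07$ bits (Theorem 2). Up to this constant, the constellation must carry the secret together with Eve's *entire* Gaussian rate, including her rate on bands where no secret is sent.
- For sufficiently large integer alphabets under an average-energy constraint, we give bounds that are at most one bit apart for all channels (Theorem 3). In this setting we identify three phases, in which the secrecy capacity is essentially zero, limited by the alphabet, or equal to its Gaussian value. The formula for each phase is exact up to an error that decays exponentially away from the phase boundaries (Theorem 4).
- For every finite alphabet, the Markov rates of [1], optimized over all orders, are within half a bit of the secrecy capacity (Theorem 1). For large integer alphabets, we also give an explicit Markov source with a constant gap that requires no optimization (Proposition 3).

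### C. Paper Organization

Section II presents the model and three lemmas. Section III proves the main results. Section IV describes the explicit source and discusses examples and limitations. Section V concludes. The longer proofs are in the appendices.

### D. Notation

The symbols $\log$ and $\ln$ denote the binary and natural logarithms, $(x)^+\triangleq\max\{x,0\}$, and $\log^+x\triangleq(\log x)^+$. Entropy and differential entropy are $H$ and $h$. Convolution is $*$, and $\hat a(f)\triangleq\sum_t a_t e^{-2\pi ift}$. Integrals of spectra are over $f\in[-1/2,1/2]$. For an even function $q$, the symmetric $n\times n$ Toeplitz matrix $\mathbf T_n(q)$ is defined by $\mathbf u^{\mathsf T}\mathbf T_n(q)\mathbf u=\int|\hat u|^2q$. A filter $a$ is *monic* if it is finite and causal with $a_0=1$.

## II. Preliminaries

### A. Channel Model

**Definition 1 (ISI-WTC).** Let $\mathcal X\subset\mathbb R$ have $M$ points, $2\le M<\infty$. Alice sends $\mathbf X=(X_1,\dots,X_n)\in\mathcal X^n$, and $X_t=0$ at all other times. Bob and Eve observe
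$$
\mathbf Y=g^{\mathrm B}*\mathbf X+\mathbf N^{\mathrm B},\qquad \mathbf Z=g^{\mathrm E}*\mathbf X+\mathbf N^{\mathrm E}.
$$
The real causal filters are known to all parties and have memory lengths $m_{\mathrm B},m_{\mathrm E}\le m$. The noises are white, Gaussian, and independent of each other and of the input. We absorb all scale factors into the taps, so that the noise variances are $1$ and **the minimum distance of $\mathcal X$ is $1$**. The channel spectra are $S_{\mathrm B}\triangleq|\hat g^{\mathrm B}|^2$ and $S_{\mathrm E}\triangleq|\hat g^{\mathrm E}|^2$. $\square$

Other conventions for the initial and final states change mutual informations by $O(m\log M)$ and do not affect rates.

By the Fejér–Riesz theorem, every nonnegative even trigonometric polynomial $S$ is the spectrum of an ISI channel whose memory is the degree of $S$. If $S>0$, its transfer polynomial can be chosen without zeros in the closed unit disk. The matched-filter output is a sufficient statistic, and its law given $\mathbf X$ depends only on $\mathbf T_n(S)$. Hence independent observations with spectra $S$ and $S'$ are equivalent to one observation with spectrum $S+S'$. In particular, a channel with a smaller spectrum is a degraded version of one with a larger spectrum.

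We use two theorems of Szegő [17]. For a continuous even $q\ge0$,
$$
\inf_{a\ \text{monic}}\int|\hat a|^2q=\exp\int\ln q, \tag{1}
$$
and if $q>0$, then
$$
\lim_{n\to\infty}\tfrac1n\ln\det\mathbf T_n(q)=\int\ln q. \tag{2}
$$

### B. Secure Rate

**Definition 2.** Fix $P>0$ with $P\ge\min_{x\in\mathcal X}x^2$. A code maps a uniform message $W$ stochastically to $\mathbf X\in\mathcal X^n$ with $\mathbb E\|\mathbf X\|^2\le nP$. The *secrecy capacity* $C_{\mathrm s}$ is the supremum of the rates at which Bob's error probability and the variational distance between $p_{W,\mathbf Z}$ and $p_Wp_{\mathbf Z}$ can both be made to vanish. $\square$

For $P\ge\max_{x\in\mathcal X}x^2$ the constraint is void, which is the setting of [1].

**Definition 3.** The *secure rate* of a stationary source is $\big(\lim_n\frac1n[I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z)]\big)^+$. Let $R^\star$ be its supremum over all irreducible aperiodic Markov sources of finite order with $\mathbb EX_t^2\le P$. $\square$

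These rates are achievable, so $R^\star\le C_{\mathrm s}$. Without an energy constraint this is [1, Prop. 1]. With one, it follows from the cost-constrained coding theorem for memoryless wiretap channels [18], applied to long blocks separated by $m$ copies of a least-energy symbol.

The secrecy criterion implies $I(W;\mathbf Z)=o(n)$ [18, Prop. 1]. By Fano's inequality, codes achieving a rate $R$ therefore satisfy
$$
nR\le I(W;\mathbf Y)-I(W;\mathbf Z)+o(n). \tag{3}
$$

Throughout, an auxiliary variable $V$ and the inputs are jointly independent of the channel noises. If two inputs $\mathbf X,\mathbf X'$ produce outputs $\mathbf Y,\mathbf Y'$ over the same channel, then
$$
\big|I(\mathbf X;\mathbf Y|V)-I(\mathbf X';\mathbf Y'|V)\big|\le H(\mathbf X-\mathbf X'). \tag{4}
$$
Indeed, conditioning on $\mathbf X-\mathbf X'$ makes the two output entropies equal, and it lowers each of them by an amount between $0$ and $H(\mathbf X-\mathbf X')$.

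The next lemma adapts the Markov approximation of [5] to secure rates.

**Lemma 1.** For every pair $(\mathbf X,V)$ with $\mathbf X\in\mathcal X^n$ and $\mathbb E\|\mathbf X\|^2\le nP$,
$$
(n+m)R^\star\ge I(\mathbf X;\mathbf Y|V)-I(\mathbf X;\mathbf Z|V).
$$

*Proof.* See Appendix A. $\blacksquare$

### C. Entropy Bounds

Let $\theta(\lambda)\triangleq\sum_{k\in\mathbb Z}e^{-\lambda k^2}$, and define
$$
\varphi(w)\triangleq\inf_{\lambda>0}\frac{\lambda w+\ln\theta(\lambda)}{\ln2},\qquad
\Phi(x)\triangleq\varphi\Big(\frac{4^x}{2\pi e}\Big),\qquad
\chi(x)\triangleq\Phi(x)-x^+ .
$$
The function $\Phi$ is a smoothed positive part. It converts the differential entropy of a Gaussian error into a bound on a discrete entropy.

**Lemma 2.** The function $\varphi$ is concave, nondecreasing, and continuous on $[0,\infty)$, with $\varphi(0)=0$. Moreover:

(a) If $X$ takes values in a set of minimum distance at least $1$, then $H(X|V)\le\varphi\big(\mathbb E(X-c(V))^2\big)$ for every function $c$.

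(b) $\varphi(\kappa w)\le\varphi(w)+\frac12\log^+\kappa$ for $\kappa>0$. Thus $\Phi(x)-x$ is nonincreasing.

(c) $0\le\chi(x)\le\min\{0.391,\ 2.5\cdot2^{-|x|}\}$.

(d) $\varphi(1/12)<0.5$, $\varphi(1/5)<0.93$, and $\varphi(1/4)<1.07$. If $4^x/(2\pi e)\ge1/5$, then $x>0$ and $\chi(x)<0.055$.

*Proof.* See Appendix B. $\blacksquare$

The *averaged spectrum* of an input block, which need not be stationary, is $K(f)\triangleq\frac1n\mathbb E|\hat X(f)|^2$. It satisfies $\int K=\frac1n\mathbb E\|\mathbf X\|^2$. Put
$$
w(K,S)\triangleq\exp\int\ln\frac{K}{1+KS}.
$$
Jensen's inequality gives $w(K,S)\le\int K$.

**Lemma 3.** Let $\mathbf X\in\mathcal X^n$ have averaged spectrum $K$. Let $\mathbf Z$ and $\mathbf Y'$ be its outputs over any two ISI channels with independent noises and spectra $S$ and $S'$, the latter having memory $m'$. Then
$$
H(\mathbf X|\mathbf Z)\le n\,\varphi\big(w(K,S)\big), \tag{5}
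$$
$$
I(\mathbf X;\mathbf Y'|\mathbf Z)\le\frac{n+m'}2\int\log\Big(1+\frac{KS'}{1+KS}\Big). \tag{6}
$$
Taking $S=0$ in (6) bounds $I(\mathbf X;\mathbf Y')$.

*Proof.* See Appendix C. $\blacksquare$

## III. Secrecy Capacity Characterization

### A. Markov Sources

**Theorem 1.** For every ISI-WTC with a finite alphabet and every $P$ as in Definition 2,
$$
R^\star\le C_{\mathrm s}\le R^\star+\tfrac12 .
$$

*Proof.* Let $\mathbf X$ satisfy the energy constraint. Let $V$ be the output of a second copy of Eve's channel, driven by $\mathbf X$ with independent noise. Then $I(\mathbf X;\mathbf Y|V)=I(\mathbf X;\mathbf Y|\mathbf Z)$. Only the first $n+m$ output samples can depend on the input, and on these samples
$$
I(\mathbf X;\mathbf Z|V)\le h(\mathbf Z-V)-h(\mathbf N^{\mathrm E})=\frac{n+m}2 .
$$
Lemma 1 gives
$$
R^\star\ge\frac{I(\mathbf X;\mathbf Y|\mathbf Z)}{n+m}-\frac12 . \tag{7}
$$
For the input induced by a code, (3) gives $nR\le I(W;\mathbf Y|\mathbf Z)+o(n)\le I(\mathbf X;\mathbf Y|\mathbf Z)+o(n)$. Combine this with (7) and let $n\to\infty$. $\blacksquare$

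Thus channel prefixing, and any artificial noise generated within the alphabet, can add at most half a bit to the best rate of [1].

### B. A Spectral Converse

**Definition 4.** Let $\mathcal K(P)$ be the set of positive continuous even functions $K$ with $\int K\le P$. Define
$$
C(K)\triangleq\frac12\int\log^+\frac{1+KS_{\mathrm B}}{1+KS_{\mathrm E}},\qquad
H_{\mathrm E}(K)\triangleq\frac12\int\log\frac{2\pi e\,K}{1+KS_{\mathrm E}},
$$
define $H_{\mathrm B}(K)$ in the same way with $S_{\mathrm B}$, and let
$$
\overline C\triangleq\sup_{K\in\mathcal K(P)}\min\big\{C(K),\ \Phi(H_{\mathrm E}(K))\big\}. \qquad\square
$$

Here $C(K)$ is the Gaussian secure rate on the frequencies that favor Bob. The quantity $H_{\mathrm E}(K)$ is the differential entropy rate of a Gaussian input given Eve's output, in units of the constellation spacing. Note that $\Phi(H_{\mathrm E}(K))=\varphi(w(K,S_{\mathrm E}))$.

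As functions of $\log K$, both integrands in Definition 4 have slopes in $[0,1]$. For $K\ge0$ and $K'>0$ we therefore have
$$
C(K)\le C(K')+\frac12\int\log^+\frac K{K'},\qquad
H_{\mathrm E}(K)\le H_{\mathrm E}(K')+\frac12\int\log^+\frac K{K'} . \tag{8}
$$

**Proposition 1.** For every finite alphabet of minimum distance $1$, we have $C_{\mathrm s}\le\overline C$.

*Proof.* Fix $\epsilon\in(0,1)$ and choose an even trigonometric polynomial $S'$ with
$$
(S_{\mathrm B}-S_{\mathrm E})^+\le S'\le(S_{\mathrm B}-S_{\mathrm E})^++\epsilon .
$$
Let $\mathbf Y'$ be an independent observation with spectrum $S'$. Since $S_{\mathrm B}\le S_{\mathrm E}+S'$, the output $\mathbf Y$ is a degraded version of $(\mathbf Y',\mathbf Z)$. By (3),
$$
nR-o(n)\le I(W;\mathbf Y'|\mathbf Z)\le I(\mathbf X;\mathbf Y'|\mathbf Z)\le H(\mathbf X|\mathbf Z).
$$
Let $K$ be the averaged spectrum of the code. By (5), the last term is at most $n\Phi(H_{\mathrm E}(K))$. By (6), the preceding term is at most $(n+m')\big[C(K)+\frac12\log(1+\epsilon P)\big]$, where $m'$ does not depend on $n$.

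Replace $K$ by $(1-\epsilon)K+\epsilon P\in\mathcal K(P)$. By (8) and Lemma 2(b), this lowers $C(K)$ and $\Phi(H_{\mathrm E}(K))$ by at most $-\frac12\log(1-\epsilon)$. Since $C$ is bounded on $\mathcal K(P)$, letting $n\to\infty$ and then $\epsilon\to0$ gives $R\le\overline C$. $\blacksquare$

### C. The Closed-Form Formula

Suppose that $\sum_{x\in\mathcal X}x=0$, and let $v\triangleq\frac1M\sum_{x\in\mathcal X}x^2$. Define
$$
C_0\triangleq\frac12\int\log^+\frac{1+vS_{\mathrm B}}{1+vS_{\mathrm E}},\qquad
C_{\mathrm E}\triangleq\frac12\int\log(1+vS_{\mathrm E}),
$$
$$
F\triangleq\min\big\{C_0,\ (\log M-C_{\mathrm E})^+\big\}.
$$
The functions $vS_{\mathrm B}$ and $vS_{\mathrm E}$ are the physical signal-to-noise ratio (SNR) spectra, so $F$ does not depend on our normalization. The unevenness of the constellation is measured by
$$
\rho\triangleq\max\Big\{1,\ \frac{\sqrt{12v}}M,\ \frac{2\max_{x\in\mathcal X}|x|}M\Big\}.
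$$
For $M$-PAM, $v=(M^2-1)/12$ and $\rho=1$.

**Theorem 2.** For every ISI-WTC with a zero-mean constellation and every $P\ge v$,
$$
F-1-\log\rho\ \le\ R^\star\ \le\ C_{\mathrm s}\ \le\ F+1.07+\log\rho .
$$
In particular, $F-1\le C_{\mathrm s}\le F+1.07$ for $M$-PAM.

*Proof.* For the lower bound, let $\mathbf X$ be uniform on $\mathcal X^n$, so that $K\equiv v$. Then
$$
I(\mathbf X;\mathbf Y|\mathbf Z)=n\log M-I(\mathbf X;\mathbf Z)-H(\mathbf X|\mathbf Y,\mathbf Z).
$$
By (6), $I(\mathbf X;\mathbf Z)\le(n+m)C_{\mathrm E}$. The pair $(\mathbf Y,\mathbf Z)$ is equivalent to one channel with spectrum $S_{\mathrm B}+S_{\mathrm E}$. Since $C_0+C_{\mathrm E}=\frac12\int\log(1+v\max\{S_{\mathrm B},S_{\mathrm E}\})$,
$$
w(v,S_{\mathrm B}+S_{\mathrm E})\le v\,4^{-C_0-C_{\mathrm E}}\le\frac{\rho^2}{12}\,4^{\log M-C_0-C_{\mathrm E}} .
$$
By (5) and Lemma 2(b),(d),
$$
\tfrac1nH(\mathbf X|\mathbf Y,\mathbf Z)\le\tfrac12+\log\rho+(\log M-C_0-C_{\mathrm E})^+ .
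$$
Substituting into (7) and letting $n\to\infty$ gives $R^\star\ge\min\{C_0,\log M-C_{\mathrm E}\}-1-\log\rho$. Together with $R^\star\ge0$, this proves the lower bound.

For the upper bound, we may assume $P\le\max_xx^2\le\rho^2M^2/4$. Put $y\triangleq\max\{3,P/v\}$. Since $y>e$, we have $\ln^+u\le\ln y+(u-y)/y$ for all $u>0$. Hence $\int\ln^+(K/v)\le\ln y$ for all $K\in\mathcal K(P)$.

The pairwise distances in $\mathcal X$ are at least those of $M$-PAM, so $v\ge(M^2-1)/12\ge M^2/16$. Therefore $y\le4\rho^2$. Also $yv\le\rho^2M^2/4$. Now (8) with $K'\equiv v$ gives
$$
C(K)\le C_0+1+\log\rho,\qquad w(K,S_{\mathrm E})\le yv\,4^{-C_{\mathrm E}}\le\frac{\rho^2}4\,4^{\log M-C_{\mathrm E}} .
$$
By Lemma 2(b),(d), $\varphi(w(K,S_{\mathrm E}))\le1.07+\log\rho+(\log M-C_{\mathrm E})^+$. Proposition 1 completes the proof. $\blacksquare$

The source that achieves the lower bound is not uniform. It is the posterior law of a uniform input given a simulated output of Eve's channel. This conditioning performs the spectral shaping.

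### D. Shaped Constellations

Now let $\mathcal X=\{-L,\dots,L\}$, with $L$ large relative to $\sqrt P$. With $N$ standard Gaussian, put
$$
\eta_L\triangleq2\,\varphi\Big(\mathbb E\Big[\big((\sqrt P\,|N|+\tfrac12-L)^+\big)^2\Big]\Big).
$$
This quantity does not depend on the channel, and it tends to $0$ as $L\to\infty$.

**Proposition 2.** Let $\mathcal X=\{-L,\dots,L\}$ and $P>1/12$. For every $K\in\mathcal K(P-1/12)$,
$$
R^\star\ge H_{\mathrm E}(K)-\Phi\big(H_{\mathrm B}(K)\big)-\eta_L .
$$

*Proof.* See Appendix D. $\blacksquare$

**Theorem 3.** For every ISI-WTC with $\mathcal X=\{-L,\dots,L\}$ and every $P>0$,
$$
\overline C-0.95-\eta_L\ \le\ R^\star\ \le\ C_{\mathrm s}\ \le\ \overline C .
$$
Hence, once $L$ exceeds a threshold that depends only on $P$, the bounds are at most one bit apart for all channels.

*Proof.* Only the first inequality is new. Fix $K\in\mathcal K(P)$ and let $u\triangleq\min\{C(K),\Phi(H_{\mathrm E}(K))\}$. We may assume $u>0.95$. Lemma 2(d) then gives $P\ge w(K,S_{\mathrm E})>1/5$ and $\Phi(H_{\mathrm E}(K))<H_{\mathrm E}(K)+0.055$. Set
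$$
K'\triangleq\big(2/K+(S_{\mathrm E}-S_{\mathrm B})^+\big)^{-1}.
$$
Then $\int K'\le P/2\le P-1/12$. Moreover,
$$
\frac1{K'}+S_{\mathrm E}\le2\Big(\frac1K+S_{\mathrm E}\Big),\qquad
\frac1{K'}+S_{\mathrm B}\ge\frac1K+\max\{S_{\mathrm B},S_{\mathrm E}\}.
$$
Thus $H_{\mathrm E}(K')\ge H_{\mathrm E}(K)-\frac12$ and $H_{\mathrm B}(K')\le H_{\mathrm E}(K)-C(K)$. Proposition 2 and Lemma 2(c) yield
$$
R^\star+\eta_L\ge\min\{H_{\mathrm E}(K),C(K)\}-0.5-0.391\ge u-0.946 . \qquad\blacksquare
$$

The gap disappears except near two boundaries. Define
$$
C_{\mathrm G}\triangleq\sup_{K\in\mathcal K(P)}C(K),\qquad H_{\mathrm G}\triangleq\sup_{K\in\mathcal K(P)}H_{\mathrm E}(K).
$$
The first is the usual water-pouring secrecy capacity for Gaussian inputs [3]. The second is a water-pouring problem that involves only Eve's channel.

**Theorem 4.** Consider any ISI-WTC with $\mathcal X=\{-L,\dots,L\}$ and any $P>0$. Then both $R^\star$ and $C_{\mathrm s}$ differ from
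$$
\min\{C_{\mathrm G},\ H_{\mathrm G}^+\}
$$
by at most
$$
4\cdot2^{-|C_{\mathrm G}-H_{\mathrm G}|/2}+2.5\cdot2^{-|H_{\mathrm G}|}+\eta_L .
$$

*Proof.* Proposition 1 gives $C_{\mathrm s}\le\min\{C_{\mathrm G},\Phi(H_{\mathrm G})\}$, and Lemma 2(c) gives the upper estimate.

If $H_{\mathrm G}\le1$, then $H_{\mathrm G}^+\le2.5\cdot2^{-|H_{\mathrm G}|}$, and the lower estimate follows from $R^\star\ge0$. So assume $H_{\mathrm G}>1$. Since $H_{\mathrm G}\le\frac12\log(2\pi eP)$, we have $1/(12P)\le(\pi e/6)\,4^{-H_{\mathrm G}}<0.36$. Hence $\kappa\triangleq1-1/(12P)$ satisfies
$$
-\tfrac12\log\kappa\le2\cdot4^{-H_{\mathrm G}}\le2^{-H_{\mathrm G}} . \tag{9}
$$

Fix $\zeta>0$ and choose $K_1,K_2\in\mathcal K(P)$ with $C(K_1)\ge C_{\mathrm G}-\zeta$ and $H_{\mathrm E}(K_2)\ge H_{\mathrm G}-\zeta$. For $\alpha\in(0,1)$, set
$$
K_0\triangleq\kappa\big(\alpha K_1+(1-\alpha)K_2\big),\qquad
\frac1K\triangleq\frac1{K_0}+\frac\alpha{1-\alpha}(S_{\mathrm E}-S_{\mathrm B})^+ .
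$$
Then $K\in\mathcal K(P-1/12)$ and $1/K+S_{\mathrm E}\le(1/K_0+S_{\mathrm E})/(1-\alpha)$. Where $S_{\mathrm B}\ge S_{\mathrm E}$, we have $K=K_0$. Elsewhere, $(1/K+S_{\mathrm B})/(1/K+S_{\mathrm E})\ge\alpha$. These facts give
$$
H_{\mathrm E}(K)\ge H_{\mathrm E}(K_0)+\tfrac12\log(1-\alpha),\qquad
H_{\mathrm E}(K)-H_{\mathrm B}(K)\ge C(K_0)+\tfrac12\log\alpha .
$$
Comparing $K_0$ with $K_2$ and $K_1$ through (8), we obtain
$$
H_{\mathrm E}(K)\ge x\triangleq H_{\mathrm G}+\log(1-\alpha)+\tfrac12\log\kappa-\zeta,
$$
$$
H_{\mathrm E}(K)-H_{\mathrm B}(K)\ge r\triangleq C_{\mathrm G}+\log\alpha+\tfrac12\log\kappa-\zeta .
$$
By Lemma 2, the function $x-\Phi(x-r)$ is nondecreasing in both arguments. Proposition 2 therefore gives
$$
R^\star+\eta_L\ge x-\Phi(x-r)=\min\{x,r\}-\chi(x-r).
$$

Let $\Delta\triangleq|C_{\mathrm G}-H_{\mathrm G}|$, and choose $\alpha$ so that $\alpha/(1-\alpha)=2^{(H_{\mathrm G}-C_{\mathrm G})/2}$. Then $|x-r|=\Delta/2$ and
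$$
\min\{x,r\}=\min\{C_{\mathrm G},H_{\mathrm G}\}-\log(1+2^{-\Delta/2})+\tfrac12\log\kappa-\zeta .
$$
We have $\log(1+2^{-\Delta/2})\le1.5\cdot2^{-\Delta/2}$ and $\chi(x-r)\le2.5\cdot2^{-\Delta/2}$. Apply (9) and let $\zeta\to0$. $\blacksquare$

If the physical channel and the transmit energy are fixed, halving the constellation spacing adds one bit to $H_{\mathrm G}$ and leaves $C_{\mathrm G}$ unchanged. As the constellation is refined, the formula is therefore first zero, then follows $H_{\mathrm G}$, and finally settles at $C_{\mathrm G}$. In the middle phase it does not depend on Bob's channel.

## IV. Practical Implications and Examples

### A. An Explicit Markov Source

Let $a(D)=1+a_1D+\dots+a_\nu D^\nu$ be real with no zeros in the closed unit disk, and let $s>1/4$. Consider the recursion
$$
X_t=\Big\lfloor N'_t+U_t-\sum_{i=1}^\nu a_iX_{t-i}\Big\rfloor . \tag{10}
$$
Here all $N'_t$ and $U_t$ are independent, $U_t$ is uniform on $[0,1)$, and $N'_t$ is $\mathcal N(0,s-1/4)$ conditioned on $[-B,B]$. This is a dithered noise-shaping quantizer, closely related to Klein's lattice sampler [19]. It is a time-invariant Markov source of order $\nu$ that needs $O(\nu)$ operations per symbol.

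**Proposition 3.** Suppose that $K\triangleq s/|\hat a|^2\in\mathcal K(P)$. Started from zero, the source (10) reaches finitely many states. Every stationary version on these states has energy at most $P$, and its secure rate is at least
$$
H_{\mathrm E}(K)-\Phi\big(H_{\mathrm B}(K)\big)+\frac12\log\Big(1-\frac1{4s}\Big)-o(1)\qquad(B\to\infty). \tag{11}
$$

In particular, define $a$ and $s$ by the spectral factorization $|\hat a|^2/s=1/P+S_{\mathrm E}$, so that $\nu\le m_{\mathrm E}$. If $s\ge1/2$ and $B$ is large, the source is within $1.75$ bits of $C_{\mathrm s}$ for every alphabet $\{-L,\dots,L\}$ that contains its range. If $s<1/2$, then $C_{\mathrm s}<1.9$ for every $L$.

*Proof.* See Appendix E. $\blacksquare$

The rate of this source is achievable by Lemma 1. In the second part, the source depends only on Eve's channel and on $P$. Its range, unlike the threshold in Theorem 3, depends on the channel.

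### B. Wiretapping Scenarios

**Example 1 (Choosing the constellation size).** Fix the SNR spectra, and hence $C_0$ and $C_{\mathrm E}$, and use $M$-PAM. If $\log M\le C_{\mathrm E}$, then $C_{\mathrm s}\le1.07$, however good Bob's channel is. If
$$
\log M\ge\frac12\int\log\big(1+v\max\{S_{\mathrm B},S_{\mathrm E}\}\big),
$$
then $C_{\mathrm s}\ge C_0-1$. The constellation should thus be sized for a fictitious receiver that has the better of the two channels at each frequency. $\square$

**Example 2 (Partial-response channels).** Let $g^{\mathrm B}(D)=(1+D)^k/\sigma$ and $g^{\mathrm E}(D)=(1-D)^k/\sigma$. Since $\int\ln|1-e^{2\pi if}|=0$, monotone convergence gives, as $P\to\infty$,
$$
C_{\mathrm G}\to k\int\log^+|\cot\pi f|\approx0.8413\,k,\qquad H_{\mathrm G}\to\tfrac12\log(2\pi e\sigma^2).
$$
Also $w(K,S_{\mathrm E})\le\sigma^2$ for every $K$.

For $\sigma^2=1/12$, Proposition 1 gives $C_{\mathrm s}<1/2$ for all $k$, $M$, and $P$, although the Gaussian secrecy capacity is unbounded. More noise at both receivers can then increase the secrecy capacity. For $k=40$ and $\sigma=2^8$, Theorem 4 gives $C_{\mathrm s}=10.047\pm0.004$ when $P$, and then $L$, are sufficiently large. The Gaussian value is about $33.65$. $\square$

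### C. Discussion

In $F$, the minimum is taken outside the frequency integrals. The alphabet couples all frequencies, so the ISI-WTC does not behave like a bank of parallel finite-input channels.

Time invariance is essential for this. Suppose that Eve saw the even-numbered symbols with arbitrarily little noise and nothing of the others. The analogue of $C_{\mathrm E}$ would be arbitrarily large, yet a nearly noiseless Bob could receive about $\frac12\log M$ secret bits per symbol.

**Remark 1 (QAM).** The proofs carry over to complex taps and square quadrature amplitude modulation if rates, energies, and $\log M$ are counted per real dimension. One drops the evenness of the spectra, uses complex filters and circularly symmetric Gaussian variables, and applies Lemma 2(a) to real and imaginary parts. $\square$

**Remark 2 (Limitations).** The constant in Theorem 2 exceeds the one bit that a binary input can carry, so we do not determine the secrecy capacity in the binary low-SNR examples of [1]. Theorem 4 requires an alphabet large enough that clipping is rare. Near $H_{\mathrm G}=0$ and $H_{\mathrm G}=C_{\mathrm G}$, we have only the constant-gap bounds. $\square$

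## V. Conclusion

Up to about one bit, the secrecy capacity of an ISI-WTC with PAM input is the smaller of two spectral quantities: the Gaussian secure rate, and what remains of $\log M$ after Eve's Gaussian rate is subtracted. For large integer alphabets under an energy constraint, the corresponding water-pouring formula becomes exact away from two phase boundaries. Markov sources attain these approximations, and for every finite alphabet they lose at most half a bit. The exact behavior on the boundaries and for binary inputs remains open.

## Appendix A: Proof of Lemma 1

The pair $\big(\mathbb E\|\mathbf X\|^2,\ I(\mathbf X;\mathbf Y|V)-I(\mathbf X;\mathbf Z|V)\big)$ is an average of the corresponding pairs for the conditional laws of $\mathbf X$. These lie in a compact subset of $\mathbb R^2$. By Carathéodory's theorem, we may assume that $V$ takes at most three values. By moving a little probability to the value of least energy, we may also assume that their probabilities are rational, at an arbitrarily small loss.

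Let $x_0$ be a least-energy symbol. Send independent blocks with these conditional laws in a periodic pattern with the prescribed frequencies, and follow each block by $m$ copies of $x_0$. The blocks do not interfere. A uniform shift over one period makes the process stationary without changing its information rates. The process has energy at most $P$, and its rate difference is $[I(\mathbf X;\mathbf Y|V)-I(\mathbf X;\mathbf Z|V)]/(n+m)$.

Next, replace each symbol independently by $x_0$ with probability $\epsilon$. This does not raise the energy. By (4), it changes the rates by an amount that vanishes with $\epsilon$. Call the resulting process $X$.

Let $X^{(\nu)}$ be the stationary Markov source of order $\nu$ with the same $(\nu+1)$-dimensional marginals as $X$. Its states are the words of positive probability, so all of them are recurrent. The all-$x_0$ state can be reached from every state and has a loop. Hence the source is irreducible and aperiodic. It has the same energy as $X$, and its entropy rate is at least that of $X$.

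For a stationary input with entropy rate $\mathsf H$ and stationary outputs $Y_t,Z_t$, subadditivity shows that the rate difference equals
$$
\mathsf H-\inf_k\tfrac1kH(X_1^k|Y_1^k)-\inf_k\tfrac1kh(Z_1^k)+\tfrac12\log(2\pi e).
$$
For fixed $k$, the two entropies under the infima are the same for $X^{(\nu)}$ and $X$ once $\nu\ge k+m$. The limit inferior of the rate differences of $X^{(\nu)}$ is therefore at least the rate difference of $X$. Letting $\epsilon\to0$ proves the lemma.

## Appendix B: Proof of Lemma 2

As an infimum of increasing affine functions, $\varphi$ is concave and nondecreasing. Since $\ln\theta(\lambda)\le2/(e^\lambda-1)\le2/\lambda$, the choice $\lambda=w^{-1/2}$ gives
$$
\varphi(w)\le3\sqrt w/\ln2 . \tag{12}
$$
This gives $\varphi(0)=0$ and continuity at $0$. Continuity elsewhere follows from concavity.

Poisson summation gives, for all real $c$,
$$
\sum_{k\in\mathbb Z}e^{-\lambda(k-c)^2}=\sqrt{\frac\pi\lambda}\sum_{j\in\mathbb Z}e^{-\pi^2j^2/\lambda}\cos(2\pi jc)\le\sqrt{\frac\pi\lambda}\,\theta\Big(\frac{\pi^2}\lambda\Big)=\theta(\lambda). \tag{13}
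$$

(a) The points of a set of minimum distance at least $1$ can be moved toward $c$ until they occupy distinct points of a translate of $\mathbb Z$. Hence $\sum_xe^{-\lambda(x-c)^2}\le\theta(\lambda)$ by (13). Gibbs' inequality, applied conditionally on $V$, gives $H(X|V)\ln2\le\lambda\,\mathbb E(X-c(V))^2+\ln\theta(\lambda)$.

(b) For $\kappa\ge1$, the identity in (13) gives $\theta(\lambda/\kappa)\le\sqrt\kappa\,\theta(\lambda)$. Use $\lambda/\kappa$ in the definition of $\varphi(\kappa w)$. For $\kappa<1$, use monotonicity.

(c) The bound $\theta(\lambda)\ge\max\{1,\sqrt{\pi/\lambda}\}$ gives $\chi\ge0$. By monotonicity and (b), $\chi$ is largest at $0$. Since $\ln\theta(3)<0.095$, the choice $\lambda=3$ gives $\chi(0)<0.391$.

Write $w=4^x/(2\pi e)$. For $x\le0$, (12) gives $\chi(x)\le1.05\cdot2^x$. For $x\ge0$, the choice $\lambda=1/(2w)$ and (13) give
$$
\chi(x)\le\log\theta(2\pi^2w)\le\frac1{\pi^2w\ln2}<2.5\cdot4^{-x}. \tag{14}
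$$

(d) Use $\lambda=3$ for $w=1/12$. Use $\lambda=2$, with $\ln\theta(2)<0.2401$, for $w=1/5$ and $w=1/4$. The last claim follows from $2\pi e>5$ and the first inequality in (14), because $\log\theta(2\pi^2/5)<0.055$.

## Appendix C: Proof of Lemma 3

Let $g$ and $g'$ be the two channel filters. We regard the outputs as observed at all integer times, since the additional samples are independent noise.

For a monic filter $a$ and a finite two-sided filter $c$, put $\xi\triangleq a*\mathbf X-c*\mathbf Z$. Then $X_t-\xi_t$ is a function of $X_1^{t-1}$ and $\mathbf Z$. The chain rule, Lemma 2(a), and concavity give
$$
H(\mathbf X|\mathbf Z)\le n\,\varphi\Big(\frac1n\sum_{t=1}^n\mathbb E\xi_t^2\Big).
$$
Extend the sum of the signal terms to all $t\in\mathbb Z$ and apply Parseval's identity:
$$
\frac1n\sum_{t=1}^n\mathbb E\xi_t^2\le\int\big(|\hat a-\hat c\hat g|^2K+|\hat c|^2\big).
$$
The integrand has pointwise minimum $|\hat a|^2K/(1+KS)$, attained at $\hat c=\hat a\,\overline{\hat g}\,K/(1+KS)$. This function is continuous and conjugate-symmetric, so real finite filters approximate it uniformly. Taking the infimum over $a$ by (1) proves (5).

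For (6), put $\xi\triangleq a*\mathbf Y'-c*\mathbf Z$ and $n'\triangleq n+m'$. Now $Y'_t-\xi_t$ is a function of $\mathbf Z$ and the past of $\mathbf Y'$. The chain rule, the Gaussian maximum-entropy bound, and Jensen's inequality give
$$
I(\mathbf X;\mathbf Y'|\mathbf Z)\le\frac{n'}2\log\Big(\frac1{n'}\sum_{t=1}^{n'}\mathbb E\xi_t^2\Big)
\le\frac{n'}2\log\int\big(|\hat a\hat g'-\hat c\hat g|^2K+|\hat a|^2+|\hat c|^2\big).
$$
The infimum of the integral over $c$ is $\int|\hat a|^2\big(1+KS'/(1+KS)\big)$. Applying (1) proves (6).

## Appendix D: Proof of Proposition 2

Let $\boldsymbol\Gamma$ be a centered Gaussian vector with precision matrix $\mathbf T_n(1/K)$. Let $\mathbf X\in\mathbb Z^n$ be obtained by rounding each coordinate to the nearest integer, and let $V\triangleq\boldsymbol\Gamma-\mathbf X$ be the rounding error.

*Energy.* The variance $s_t$ of $\Gamma_t$ satisfies
$$
s_t=\max_{\mathbf u}\big\{2u_t-\mathbf u^{\mathsf T}\mathbf T_n(1/K)\mathbf u\big\}\le\sup_{\mathbf u}\int\Big(2|\hat u|-\frac{|\hat u|^2}K\Big)\le\int K .
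$$
The rounding error $\tau(y)$ of a real number $y$ has the Fourier expansions
$$
\tau(y)=\sum_{k\ge1}(-1)^{k+1}\frac{\sin2\pi ky}{\pi k},\qquad
\tau(y)^2=\frac1{12}+\sum_{k\ge1}(-1)^k\frac{\cos2\pi ky}{\pi^2k^2}.
$$
Taking Gaussian expectations gives
$$
\mathbb EX_t^2=s_t+\frac1{12}+\sum_{k\ge1}(-1)^k\Big(4s_t+\frac1{\pi^2k^2}\Big)e^{-2\pi^2k^2s_t}.
$$
The series alternates, its terms decrease in magnitude, and its first term is negative. Hence $\mathbb EX_t^2\le s_t+1/12\le P$.

*Eve's uncertainty.* Given $V$, the output $\mathbf Z$ is equivalent to $\tilde{\mathbf Z}\triangleq\mathbf Z+g^{\mathrm E}*V=g^{\mathrm E}*\boldsymbol\Gamma+\mathbf N^{\mathrm E}$. The correspondence between $\boldsymbol\Gamma$ and $(\mathbf X,V)$ preserves volume, and $V$ lies in a unit cube. Therefore
$$
H(\mathbf X|V,\mathbf Z)=h(\boldsymbol\Gamma|\tilde{\mathbf Z})-h(V|\tilde{\mathbf Z})\ge h(\boldsymbol\Gamma|\tilde{\mathbf Z}).
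$$
The posterior precision of $\boldsymbol\Gamma$ is $\mathbf T_n(1/K+S_{\mathrm E})$. By (2), the right-hand side is $nH_{\mathrm E}(K)+o(n)$.

*Bob's uncertainty.* Define $\tilde{\mathbf Y}$ in the same way, and let $q\triangleq1/K+S_{\mathrm B}$. Given $\tilde{\mathbf Y}$ and $\Gamma_1^{t-1}$, the remaining coordinates have precision $\mathbf T_{n-t+1}(q)$. By (1), the conditional variance of $\Gamma_t$ is
$$
\Big(\min_{u_1=1}\mathbf u^{\mathsf T}\mathbf T_{n-t+1}(q)\mathbf u\Big)^{-1}\le\exp\Big(-\int\ln q\Big)=w(K,S_{\mathrm B}).
$$
The estimate $\mathbb E[\Gamma_t|\Gamma_1^{t-1},\tilde{\mathbf Y}]-V_t$ of $X_t$ is a function of $(X_1^{t-1},V,\mathbf Y)$, and its mean-square error is this variance. Lemma 2(a) and the chain rule give $H(\mathbf X|V,\mathbf Y)\le n\Phi(H_{\mathrm B}(K))$. Consequently,
$$
I(\mathbf X;\mathbf Y|V)-I(\mathbf X;\mathbf Z|V)\ge n\big[H_{\mathrm E}(K)-\Phi(H_{\mathrm B}(K))\big]+o(n).
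$$

*Clipping.* Let $\mathbf X'$ be $\mathbf X$ clipped to $\{-L,\dots,L\}$. Clipping does not raise the energy. The integer $X_t-X'_t$ has magnitude at most $(|\Gamma_t|+\frac12-L)^+$, so Lemma 2(a) gives $H(\mathbf X-\mathbf X')\le n\eta_L/2$. By (4), applied to both channels, clipping lowers the rate difference by at most $n\eta_L$. Apply Lemma 1 to $(\mathbf X',V)$ and let $n\to\infty$.

## Appendix E: Proof of Proposition 3

Let $c_t\triangleq-\sum_{i\ge1}a_iX_{t-i}$ and $\xi_t\triangleq X_t-c_t=(a*X)_t$. For fixed $y$, the variable $\lfloor y+U_t\rfloor$ has mean $y$ and variance at most $1/4$. Given the past, $\xi_t$ therefore has mean zero and variance at most $s$. Also $|\xi_t|\le B+1$. The inverse filter of $a$ is absolutely summable, so $X_t$ is bounded and the reachable state space is finite.

In a stationary version, $\xi$ is white. The spectrum of $X$ is thus $s'/|\hat a|^2\le K$ for some $s'\le s$, and the energy is at most $P$. The averaged spectra of finite blocks are the Fejér means of this spectrum and converge to it uniformly. By Lemma 3, Eve's information rate is at most $\frac12\int\log(1+KS_{\mathrm E})$, and Bob's equivocation rate is at most $\Phi(H_{\mathrm B}(K))$.

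Let $p$ be the density of $N'_t$, and let $\Lambda(y)\triangleq(1-|y|)^+$. Then
$$
\Pr(X_t=k\mid\text{past})=\int_{\mathbb R}\Lambda(k-c_t-y)\,p(y)\,dy .
$$
Since $\int_{\mathbb R}\Lambda=1$ and $\sum_k\Lambda(k-y)=1$, concavity of $-u\log u$ shows that the entropy rate is at least $h(N'_t)$. This tends to $\frac12\log\big(2\pi e(s-1/4)\big)$ as $B\to\infty$. Jensen's formula gives $\int\ln K=\ln s$. Subtracting the two preceding bounds from the entropy rate proves (11).

For the second part, $K=(1/P+S_{\mathrm E})^{-1}$ and $s=w(P,S_{\mathrm E})$, where $P$ also denotes the constant spectrum. Then $H_{\mathrm E}(K)\ge H_{\mathrm E}(P)-\frac12$ and $H_{\mathrm B}(K)\le H_{\mathrm E}(P)-C(P)$. For $s\ge1/2$, the bound (11) is therefore at least
$$
\min\{C(P),H_{\mathrm E}(P)\}-1.391-o(1).
$$
On the other hand, $\ln^+u\le u/e$, (8), and Proposition 1 give
$$
C_{\mathrm s}\le\min\big\{C(P)+0.266,\ \Phi(H_{\mathrm E}(P)+0.266)\big\}.
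$$
For $s\ge1/2$, Lemma 2(d) bounds the gap by $1.391+0.266+0.055+o(1)$, which is below $1.75$ for large $B$. For $s<1/2$, we have $H_{\mathrm E}(P)<1.55$, so $C_{\mathrm s}\le\Phi(1.816)<1.9$.
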